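\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newcommand{\pend}{\hspace*{\fill} $\Box$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lin}{\operatorname{lin}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newenvironment{prf}{\noindent(Proof)\ }{\pend\medskip}

\journal{}

\begin{document}

\begin{frontmatter}

\title{An upper bound theorem for bisubmodular and box-totally dual integral polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many extreme points can a bisubmodular polyhedron in $\R^n$ with at most $m$ facets have, where $2n\le m\le 3^n$?
For general polytopes, the $n$th root of the maximum has order $\sqrt{m/n}$ by McMullen's theorem.
We prove that the order is $\log(m/n)$ for bisubmodular polyhedra, and also for the whole class of box-totally dual integral (box-TDI) polyhedra.
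For both classes we determine the maximum number of faces of every dimension up to a factor $2^{\mathcal{O}(n)}$.
The upper bound extends to intersections of $q$ box-TDI polyhedra with an extra factor $q^{n/2}$.
In particular, a box-TDI polyhedron given by polynomially many inequalities has $2^{\mathcal{O}(n\log\log n)}$ extreme points.
They can be listed in that time, multiplied by a polynomial in the input size, and in polynomial space.
\end{abstract}

\begin{keyword}
Bisubmodular polyhedra \sep box-total dual integrality \sep upper bound theorem \sep vertex enumeration \sep lattices
\end{keyword}

\end{frontmatter}

\section{Introduction}
\noindent
{\bf Motivation}:
Matsui, Naitoh and Zhan \cite{mnz} list the extreme points of a bisubmodular polyhedron in $\R^n$ in polynomial time per point.
The cost of the task is therefore governed by the number of extreme points.
They show that this number is at most $2^n n!$ and that the bound is attained.

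Their extremal example has $3^n-1$ facets, so it says little about polyhedra given by a system of moderate size.
With $n^3$ inequalities, both $2^nn!$ and the bound for general polytopes allow about $n^n$ extreme points.
We show that the true maximum is $(\Theta(\log n))^n$.
The same holds for box-totally dual integral (box-TDI) polyhedra.
This class also contains polymatroids, intersections of two polymatroids, submodular flow polyhedra, and polyhedra with totally unimodular constraint matrices \cite{eg,schrijver}.
\medskip

\noindent
{\bf Related work}: Earlier results fall into three groups.
\begin{itemize}
\item[-] McMullen's upper bound theorem \cite{mcm70} gives the largest face numbers of an $n$-dimensional polytope with $m$ facets.
For $2n\le m\le 3^n$, the largest number of vertices is $(\Theta(\sqrt{m/n}))^n$.
\item[-] Other bounds use the arithmetic of the constraint matrix in place of $m$.
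Elbassioni, Lotker and Seidel \cite{els} prove the bound $n!$ for $0,1$ matrices.
Bludov et al.\ \cite{bludov} give a bound in terms of subdeterminants, which is $n^{n/2}2^{\mathcal{O}(n)}$ in the totally unimodular case.
\item[-] Postnikov, Reiner and Williams \cite{prw} study the face numbers of base polyhedra (generalized permutohedra).
Johnson, Leader and Russell \cite{jlr} ask how many maximal chains a family of $m$ sets can contain.
Their towers of cubes are a set-system counterpart of our lower bound construction.
\end{itemize}
For $m=n^3$ we know of no earlier bound of the form $n^{o(n)}$, even for base polyhedra.
\medskip

\noindent
{\bf The main contribution}:
Put
\begin{equation}\label{eq:lambda}
\lambda=\ln(e+m/n).
\end{equation}
We prove that a box-TDI polyhedron in $\R^n$ with at most $m$ facets has at most
\[
\bigl(226\,(1+\lambda j/n)\bigr)^n
\]
faces of codimension at most $j$ (Theorem \ref{th:upper}).
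For $2n\le m\le 3^n$, a single bisubmodular polyhedron attains this bound for all $j$, with $1/8$ in place of $226$ (Theorem \ref{th:lower}).
The upper bound holds for intersections of $q$ box-TDI polyhedra if $226$ is replaced by $226\sqrt q$.
Here $m$ counts only the facets of the intersection.

A second argument gives a better constant under a stronger assumption.
If a full-dimensional box-TDI polyhedron is described by a totally dual integral system with $m$ integer rows, then its vertex set $V$ satisfies
\[
|V|\le \frac{2^n n!}{(t+1)^n}\binom{m+t}{t}\qquad(t=0,1,2,\dots)
\]
(Theorem \ref{th:tdi}).
The case $t=0$ is the bound $2^nn!$.
When $m/n\to\infty$ and $\ln m=o(n)$, a suitable $t$ determines the $n$th root of the maximum for such systems within a factor of $3$.
\medskip

\noindent
{\bf Possible applications}:
For box-TDI polyhedra given by inequalities, our bounds determine the worst-case cost of vertex enumeration up to a factor $2^{\mathcal{O}(n)}$ and a polynomial in the input size (Corollary \ref{cor:enum}).
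The upper bound also applies to maximizing a convex function over a box-TDI polytope, given an evaluation oracle.
Read in the other direction, it shows that box-TDI extended formulations with few variables need many inequalities (Corollary \ref{cor:ext}).
\medskip

\noindent
{\bf Outline}:
Section \ref{sec:def} collects the facts that we need about polyhedra and lattices.
Section \ref{sec:main} contains the upper bounds, the matching construction and the corollaries.
Section \ref{sec:conclude} discusses the limits of the results.
A standard lemma on lattices is proved in the Appendix.

\section{Definitions and preliminaries}\label{sec:def}
\subsection{Bisubmodular and box-TDI polyhedra}\label{ssec:box}
Polyhedra and faces are nonempty, and constraint matrices are rational.
For a face $F$ of a polyhedron $P\subseteq\R^n$, let $\lin F$ be the linear space parallel to the affine hull of $F$.
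The \emph{codimension} of $F$ is $\dim P-\dim F$.
Every facet of a face $G$ is the intersection of $G$ with one facet of $P$.
Hence a face of codimension $k$ is an intersection of $k$ facets of $P$, where the empty intersection means $P$.
We write $\chi_i$ for the $i$th unit vector and $\|\cdot\|$ for the Euclidean norm.

A rational system $Ax\le b$ is \emph{totally dual integral} (TDI) if the dual of $\max\{\langle c,x\rangle\mid Ax\le b\}$ has an integer optimal solution whenever $c$ is integer and the maximum is finite.
It is \emph{box-TDI} if the system $Ax\le b$, $p\le x\le p'$ is TDI for all rational vectors $p,p'$.
A polyhedron is \emph{box-TDI} if some box-TDI system describes it.

We use two known characterizations.
Condition (ii) below is due to Chervet, Grappe and Robert \cite{cgr}, and condition (iii) to Cook \cite{cook}; see also \cite[Chapter 22]{schrijver}.

\begin{theorem}[\cite{cgr,cook}]\label{th:char}
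For a rational polyhedron $P$, the following are equivalent.
\begin{itemize}
\item[{\rm (i)}] $P$ is box-TDI.
\item[{\rm (ii)}] For every face $F$, the space $(\lin F)^\perp$ is spanned by the rows of a totally unimodular matrix.
\item[{\rm (iii)}] For every rational vector $c$ there is an integer vector $\tilde c$ with $\lfloor c\rfloor\le\tilde c\le\lceil c\rceil$ such that every maximizer of $c$ over $P$ also maximizes $\tilde c$.
\end{itemize}
\end{theorem}

The matrix in (ii) depends on the face.
The constraint matrix of $P$ itself may have very large subdeterminants.

A \emph{signed subset} of $N=\{1,\dots,n\}$ is a pair $(X,Y)$ of disjoint subsets of $N$.
Signed subsets are ordered by componentwise inclusion.
A real function $f$ on signed subsets with $f(\emptyset,\emptyset)=0$ is \emph{bisubmodular} if
\[
f(X_1,Y_1)+f(X_2,Y_2)\ge f(X_1\cap X_2,Y_1\cap Y_2)+f(X\setminus Y,Y\setminus X)
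\]
always holds, where $X=X_1\cup X_2$ and $Y=Y_1\cup Y_2$.
Its \emph{bisubmodular polyhedron} is the polytope
\[
{\rm P}_*(f)=\Bigl\{x\in\R^n\Bigm| \sum_{i\in X}x_i-\sum_{i\in Y}x_i\le f(X,Y)\ \text{ for all }(X,Y)\Bigr\}.
\]
Each edge of ${\rm P}_*(f)$ is parallel to a vector $\chi_i$ or $\chi_i\pm\chi_j$ \cite{af}.
Thus, for a face $F$, the space $(\lin F)^\perp$ is defined by equations $w_i=0$ and $w_i=\pm w_j$.
It has a basis of $\{0,\pm1\}$ vectors with disjoint supports, so (ii) holds.
In particular, ${\rm P}_*(f)$ is box-TDI if $f$ is rational.
The proof of Theorem \ref{th:upper} uses only (ii), so it covers real $f$ as well.

The \emph{signed permutohedron} $\Pi_s\subseteq\R^s$ is the convex hull of all signed permutations of $(1,\dots,s)$.
It is the bisubmodular polyhedron used in \cite{mnz} to attain the bound $2^ss!$.
Its faces of codimension $r$ correspond to the chains of $r$ signed subsets different from $(\emptyset,\emptyset)$.
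The normal cone of a face is generated by the signed characteristic vectors of its chain.
So $\Pi_s$ is simple and has $3^s-1$ facets.
At each vertex these vectors form a basis of $\Z^s$, and therefore the facet inequalities form a TDI system.

\subsection{Heights of rational subspaces}
Let $U\subseteq\R^n$ be a rational subspace, and let $\pi_U$ be the orthogonal projection onto $U$.
The \emph{height} $h(U)$ is the determinant of the lattice $U\cap\Z^n$, that is, the volume of the parallelepiped spanned by a lattice basis \cite{schmidt}.
We put $h(\{0\})=1$.
For a polyhedron $F$ we abbreviate $h(\lin F)$ and $\pi_{\lin F}$ to $h(F)$ and $\pi_F$.
The following facts are standard; see, e.g., \cite{mcm84} for (a).

\begin{lemma}\label{lem:lattice}
Let $U\subseteq\R^n$ be a rational subspace of dimension $g$.
\begin{itemize}
\item[{\rm (a)}] $h(U)=h(U^\perp)$.
\item[{\rm (b)}] If $W\subset U$ is a rational subspace of dimension $g-1$, then $\pi_U(\Z^n)$ contains a vector orthogonal to $W$ of length $h(W)/h(U)$.
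\item[{\rm (c)}] If $g\ge1$ and $r\ge0$, then the number of vectors in $\pi_U(\Z^n)$ of length at most $r$ is at most
\[
h(U)\,(2\pi e/g)^{g/2}\,\bigl(r+\sqrt n/2\bigr)^g .
\]
\end{itemize}
\end{lemma}
\begin{prf}
The proof is given in the Appendix.
\end{prf}

\section{An upper bound theorem}\label{sec:main}
\subsection{The upper bound}
We first isolate the property on which the bound rests.
Let $q\ge1$ be real.
Call a polyhedron $P\subseteq\R^n$ \emph{$q$-moderate} if, for every face $F$ of $P$ and for both $Q=P$ and $Q=\R^n$,
\begin{equation}\label{eq:moderate}
h(F)^2\le\Bigl(\frac{eqn}{k}\Bigr)^{k}h(Q)^2,\qquad\text{where } k=\dim Q-\dim F .
\end{equation}
For $k=0$ the factor $(eqn/k)^k$ is read as $1$.

\begin{lemma}\label{lem:moderate}
{\rm (a)} An intersection of $q$ box-TDI polyhedra in $\R^n$ is $q$-moderate.

\noindent
{\rm (b)} Let $\delta\ge1$, and let $A$ be an integer matrix whose $k\times k$ subdeterminants have absolute value at most $\delta^k$ for every $k$.
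Then $\{x\mid Ax\le b\}$ is $\delta^2$-moderate.
\end{lemma}
\begin{prf}
(a) Let $F$ be a face of $P=P_1\cap\dots\cap P_q$, and let $x$ lie in its relative interior.
Let $F_i$ be the smallest face of $P_i$ containing $x$.
A vector $d$ lies in $\lin F$ if and only if $x\pm\varepsilon d\in P$ for small $\varepsilon>0$.
Hence $\lin F=\bigcap_i\lin F_i$.
By Theorem \ref{th:char}(ii), the space $(\lin F)^\perp$ is spanned by the rows of $q$ totally unimodular matrices $T_1,\dots,T_q$.

Take a basis of the lattice $(\lin Q)^\perp\cap\Z^n$.
Extend it by $k$ of these rows to a linear basis of $(\lin F)^\perp$.
Let $S_i$ be the matrix of the $k_i$ rows taken from $T_i$, so that $\sum_i k_i=k$.
The extended basis consists of integer vectors, so the volume of its parallelepiped is at least $h((\lin F)^\perp)$.
When the generators of a parallelepiped are split into groups, its volume is at most the product of the volumes spanned by the groups.
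With Lemma \ref{lem:lattice}(a) and the Cauchy--Binet formula, this gives
\[
\frac{h(F)^2}{h(Q)^2}\le\prod_{i=1}^q\det(S_iS_i^\top)\le\prod_{i=1}^q\binom{n}{k_i}\le\binom{qn}{k}\le\Bigl(\frac{eqn}{k}\Bigr)^k .
\]

(b) Here $(\lin F)^\perp$ is spanned by rows of $A$.
The same argument gives $h(F)^2/h(Q)^2\le\delta^{2k}\binom nk\le(e\delta^2n/k)^k$.
\end{prf}

The next lemma is the main step.
It describes any face by a small number of facets and one short lattice vector.
The choice of $G$ in its proof imitates the canonical filtration of a lattice \cite{grayson}.
The sampling step is Maurey's empirical method \cite{pisier}.

\begin{lemma}\label{lem:code}
Let $P\subseteq\R^n$ be $q$-moderate, let $F$ be a face of codimension at most $j$, and let $\lambda\ge1$ be any real number.
Then there are a face $H$ of $P$ and a vector $y\in\pi_H(\Z^n)$ such that
\begin{itemize}
\item[{\rm (1)}] $H$ is an intersection of at most $2n/\lambda$ facets of $P$,
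\item[{\rm (2)}] $\|y\|\le(\lambda j/n)\sqrt{eqn}$, and
\item[{\rm (3)}] $F$ is the set of maximizers of $y$ over $H$.
\end{itemize}
\end{lemma}
\begin{prf}
Put $R=eq\lambda$.
Among the faces of $P$ that contain $F$, choose $G$ to maximize
\[
h(G)^2R^{\dim G}.
\]
Let $k$ be the codimension of $G$.
\smallskip

\noindent
{\bf Claim 1:} \emph{$k\le n/\lambda$.}
\smallskip

Comparing $G$ with $P$ gives $h(G)^2\ge R^kh(P)^2$.
If $k\ge1$, then (\ref{eq:moderate}) with $Q=P$ yields $R\le eqn/k$, which is the claim.
\smallskip

If $G=F$, we take $H=F$ and $y=0$.
So assume that $s=\dim G-\dim F$ is positive, and note that $s\le j$.
Consider the facets of $G$ that contain $F$, with outer normals taken in $\lin G$.
These normals span the $s$-dimensional space $\lin G\cap(\lin F)^\perp$.
Choose $s$ of the facets, $G_1,\dots,G_s$, whose normals are linearly independent.
Their intersection is a face that contains $F$ and has dimension at most $\dim F$, so it equals $F$.

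By Lemma \ref{lem:lattice}(b), the facet $G_i$ has an outer normal $u_i\in\pi_G(\Z^n)$ of length $h(G_i)/h(G)$.
Comparing $G$ with $G_i$ gives $h(G_i)^2\le Rh(G)^2$.
Hence
\begin{equation}\label{eq:short}
\|u_i\|^2\le R\qquad(i=1,\dots,s).
\end{equation}
Put $w=u_1+\dots+u_s\in\pi_G(\Z^n)$.
The set of maximizers of $w$ over $G$ is $G_1\cap\dots\cap G_s=F$.
\smallskip

\noindent
{\bf Claim 2:} \emph{There is a set $I\subseteq\{1,\dots,s\}$ with $|I|\le n/\lambda$ such that $w$ lies within distance $(\lambda j/n)\sqrt{eqn}$ of the span of $\{u_i\mid i\in I\}$.}
\smallskip

Let $t=\lfloor n/\lambda\rfloor$, which may be $0$.
Draw $i_1,\dots,i_t$ independently and uniformly from $\{1,\dots,s\}$, and put $X_a=s\,u_{i_a}$.
Then $X_a$ has mean $w$.
By (\ref{eq:short}), both $\|w\|^2$ and $\mathbb{E}\|X_a-w\|^2$ are at most $s^2R$.
Independence gives
\[
\mathbb{E}\Bigl\|w-\frac{1}{t+1}\sum_{a=1}^tX_a\Bigr\|^2
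=\frac{\|w\|^2+\sum_{a=1}^t\mathbb{E}\|w-X_a\|^2}{(t+1)^2}
\le\frac{s^2R}{t+1}\le\frac{eq\lambda^2j^2}{n}.
\]
Some outcome does not exceed the mean, and $I=\{i_1,\dots,i_t\}$ for that outcome proves the claim.
\smallskip

Now put
\[
H=G\cap\bigcap_{i\in I}G_i,\qquad y=\pi_H(w).
\]
The face $H$ is an intersection of at most $k+|I|\le 2n/\lambda$ facets of $P$, which is (1).
Since $\lin H\subseteq\lin G$, we have $\pi_H\pi_G=\pi_H$, and so $y\in\pi_H(\Z^n)$.
Since $\pi_H(u_i)=0$ for $i\in I$, Claim 2 gives (2).
Finally, $F\subseteq H\subseteq G$, so $F$ is the set of maximizers of $w$ over $H$.
The functions $\langle w,\cdot\rangle$ and $\langle y,\cdot\rangle$ differ by a constant on $H$, which gives (3).
\end{prf}

\noindent
{\bf Example 1:}
Let $F$ be a vertex of $\Pi_n$, given by a maximal chain of signed subsets.
The faces containing $F$ correspond to subchains.
If the successive increments of a subchain have sizes $s_1,\dots,s_k$, then the squared height of its face is $s_1\cdots s_k$.
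Halving an increment of size $s$ multiplies this number by about $s/4$.
So the face $G$ in the proof cuts the chain into pieces of length $\mathcal{O}(\lambda)$, using at most $n/\lambda$ facets.
The order and the signs within the pieces can then be chosen in only $(\mathcal{O}(\lambda))^n$ ways.
In a general box-TDI polyhedron there is no chain, and heights take the place of the piece lengths.
\medskip

\begin{theorem}[Upper bound theorem]\label{th:upper}
Let $P\subseteq\R^n$ be a $q$-moderate polyhedron with at most $m$ facets, and let $\lambda=\ln(e+m/n)$.
For $0\le j\le n$, the number of faces of $P$ of codimension at most $j$ is at most
\[
\bigl(226\sqrt q\,(1+\lambda j/n)\bigr)^n .
\]
This applies to every intersection of $q$ box-TDI polyhedra.
In particular, a box-TDI polyhedron or a bisubmodular polyhedron in $\R^n$ with at most $m$ facets has at most $(226(1+\lambda))^n$ faces in total.
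\end{theorem}
\begin{prf}
The pair $(H,y)$ of Lemma \ref{lem:code} determines $F$, so it suffices to count such pairs.
Since $me^{-\lambda}\le n$, the number of choices for $H$ is at most
\[
\sum_{i\le 2n/\lambda}\binom mi\le\sum_{i=0}^m\binom mi e^{2n-\lambda i}=e^{2n}(1+e^{-\lambda})^m\le e^{3n}.
\]

Fix $H$, and put $g=\dim H$ and $\rho=\lambda j/n$.
If $g=0$, then $y=0$.
Suppose that $g\ge1$.
By (\ref{eq:moderate}) with $Q=\R^n$ and the inequality $(en/k)^k\le e^n$, we have
\[
h(H)\le q^{(n-g)/2}e^{n/2}.
\]
Apply Lemma \ref{lem:lattice}(c) with $r=\rho\sqrt{eqn}$, and note that $r+\sqrt n/2\le(1+\rho)\sqrt{eqn}$.
The number of choices for $y$ is at most
\[
q^{(n-g)/2}e^{n/2}\Bigl(\frac{2\pi en}{g}\Bigr)^{g/2}q^{g/2}\bigl(\sqrt e\,(1+\rho)\bigr)^g
\le\Bigl(e^{3/2}\sqrt{2\pi q}\,(1+\rho)\Bigr)^n .
\]
Here we used that $(2\pi en/g)^{g/2}$ increases with $g$ for $1\le g\le n$.

The bound follows because $e^{9/2}\sqrt{2\pi}<226$.
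The remaining statements follow from Lemma \ref{lem:moderate}(a) and Subsection \ref{ssec:box}.
\end{prf}

By Lemma \ref{lem:moderate}(b), the theorem also gives the bound $(226\,\delta(1+\lambda))^n$ for integer matrices whose $k\times k$ subdeterminants are at most $\delta^k$ in absolute value.
A totally unimodular matrix with $n$ columns has at most $n^2+n$ distinct nonzero rows \cite{heller}.
So every polyhedron that it defines has $(\mathcal{O}(\log n))^n$ faces.

\subsection{A matching construction}
The role that dual cyclic polytopes play in McMullen's theorem is played here, up to a factor $2^{\mathcal{O}(n)}$, by products of signed permutohedra.

\begin{theorem}\label{th:lower}
Let $2n\le m\le 3^n$ and $\lambda=\ln(e+m/n)$.
There is a simple, full-dimensional, integral bisubmodular polyhedron $P_{n,m}\subseteq\R^n$, described by a TDI system with at most $m$ integer rows, that has the following properties.
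\begin{itemize}
\item[{\rm (a)}] For every $0\le j\le n$, it has at least $\bigl((1+\lambda j/n)/8\bigr)^n$ faces of codimension $j$.
\item[{\rm (b)}] If $m/n\to\infty$ and $\ln m=o(n)$, it has at least $\bigl((\frac{2}{e\ln3}-o(1))\lambda\bigr)^n$ vertices.
\end{itemize}
\end{theorem}
\begin{prf}
Let $L$ be the largest integer in $\{1,\dots,n\}$ with $(3^L-1)/L\le m/n$.
It exists because $m\ge2n$.
We have $m/n\le3^{L+1}/2$, by maximality if $L<n$ and by $m\le3^n$ if $L=n$.
Since also $e<3^{L+1}/2$, we obtain
\begin{equation}\label{eq:L}
\lambda\le(L+1)\ln3\le2.2L .
\end{equation}
Write $n=n_1+\dots+n_p$ with $1\le n_i\le L$ and $p=\lceil n/L\rceil\le2n/L$, and put
\[
P_{n,m}=\Pi_{n_1}\times\dots\times\Pi_{n_p}.
\]
This is the bisubmodular polyhedron of the sum of the functions of the factors.
It is simple, full-dimensional and integral, and the facet inequalities of the factors together form a TDI system.
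Since $(3^s-1)/s$ increases with $s$, the number of these inequalities is
\[
\sum_i(3^{n_i}-1)\le n(3^L-1)/L\le m .
\]
The convexity of $x\ln x$ gives
\begin{equation}\label{eq:convex}
\prod_i n_i^{n_i}\ge(n/p)^n .
\end{equation}

(a) The faces of $\Pi_s$ of codimension $r$ correspond to the vectors in $\{0,\pm1,\dots,\pm r\}^s$ in which each of the absolute values $1,\dots,r$ occurs.
The vector of a face is the sum of the signed characteristic vectors of its chain.
Count only the vectors whose first $r$ entries form a signed permutation of $(1,\dots,r)$.
Since $r!\ge((r+1)/e)^r$, their number is
\[
2^r\,r!\,(2r+1)^{s-r}\ge\bigl(2(r+1)/e\bigr)^s .
\]
Round each $jn_i/n$ up or down to an integer $j_i$ so that $\sum_ij_i=j$.
Then $0\le j_i\le n_i$ and $j_i+1\ge\max\{1,jn_i/n\}$.
A product of faces of codimensions $j_1,\dots,j_p$ has codimension $j$.
By (\ref{eq:convex}) and (\ref{eq:L}), the $n$th root of the number of these products is at least
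\[
\frac2e\max\Bigl\{1,\frac jp\Bigr\}\ge\frac2e\max\Bigl\{1,\frac{\lambda j}{4.4\,n}\Bigr\}\ge\frac{2}{5.4\,e}\Bigl(1+\frac{\lambda j}{n}\Bigr)\ge\frac18\Bigl(1+\frac{\lambda j}{n}\Bigr).
\]

(b) By (\ref{eq:convex}), the number of vertices is $\prod_i2^{n_i}n_i!\ge(2n/(ep))^n$.
From $3^L-1\le m$ we get $L=o(n)$, so $n/p=(1-o(1))L$.
Finally, $L\ge\lambda/\ln3-1$ by (\ref{eq:L}), and $\lambda\to\infty$.
\end{prf}

\subsection{A sharper constant for TDI systems}
The constant $226$ can be reduced considerably when $m$ counts the rows of an integer TDI system.
As in \cite{bludov,els}, we compare volumes inside normal cones.
The additional idea is to enlarge the simplices in these cones and to cover them by cubes centered at sums of few rows.

\begin{theorem}\label{th:tdi}
Let $A$ be an integer $m\times n$ matrix, and let $Ax\le b$ be a TDI system that describes a full-dimensional box-TDI polyhedron $P$ with vertex set $V$.
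Then, for every integer $t\ge0$,
\begin{equation}\label{eq:tdi}
|V|\le\frac{2^nn!}{(t+1)^n}\binom{m+t}{t}.
\end{equation}
In particular, $|V|\le((2+o(1))\lambda)^n$ when $n\to\infty$ and $m/n\to\infty$, where $\lambda=\ln(e+m/n)$.
\end{theorem}
\begin{prf}
We may delete the zero rows of $A$.
Fix $v\in V$.
Its normal cone $C_v$ is generated by the rows that are active at $v$.
We first derive a known property of this cone \cite{cgr,cook}.
\smallskip

\noindent
{\bf Claim:} \emph{If $B$ is a box with integer bounds, then every vertex of $C_v\cap B$ is an integer vector.}
\smallskip

Let $c$ be such a vertex, and let $F$ be the face of $P$ on which $c$ is maximized.
Then $c$ is rational and lies in the relative interior of the normal cone of $F$, which is contained in $C_v$.
The vector $\tilde c$ of Theorem \ref{th:char}(iii) lies in the normal cone of $F$, and it agrees with $c$ in every integer coordinate of $c$.
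Hence $c\pm\varepsilon(\tilde c-c)\in C_v\cap B$ for small $\varepsilon>0$.
So $c=\tilde c$, which proves the claim.
\smallskip

Consider the polyhedron of all $\ell\in\R^n$ with $\langle a,\ell\rangle\ge1$ for every active row $a$.
It contains a large multiple of $v-x$ for any interior point $x$ of $P$.
The active rows have rank $n$, so it has a vertex $\ell$.
There are linearly independent active rows $a_1,\dots,a_n$ with $\langle a_i,\ell\rangle=1$.
The open simplex
\[
S_v=\Bigl\{\sum_{i=1}^n\mu_ia_i\Bigm|\mu_i>0,\ \sum_{i=1}^n\mu_i<t+1\Bigr\}
\]
lies in the interior of $C_v$.
Its volume is at least $(t+1)^n/n!$, because the $a_i$ are integer vectors.

Let $w\in S_v$.
Minimize $\langle\cdot,\ell\rangle$ over the points of $C_v$ that lie between $\lfloor w\rfloor$ and $\lceil w\rceil$.
By the claim, the minimum is attained at an integer vector $z$, and $\langle z,\ell\rangle\le\langle w,\ell\rangle<t+1$.
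By total dual integrality and complementary slackness, $z$ is a nonnegative integer combination of active rows.
Each of these rows has $\langle a,\ell\rangle\ge1$, so the coefficients sum to at most $t$.

There are at most $\binom{m+t}{t}$ sums $z$ of at most $t$ rows of $A$, with repetitions allowed.
We have shown that the cubes $z+[-1,1]^n$ cover all the simplices $S_v$.
These simplices are pairwise disjoint, so comparing volumes gives (\ref{eq:tdi}).

For the last statement, take $t=\lfloor n/\lambda\rfloor$ and $\xi=e^{-\lambda}/\lambda$.
Then $\xi\le1/e$ and $(m+1)\xi\le n/\lambda$.
Since $\binom{m+t}{t}\xi^t$ is a term of the power series of $(1-\xi)^{-m-1}$, we have
\[
\binom{m+t}{t}\le\xi^{-t}(1-\xi)^{-m-1}\le\exp\Bigl(n+\frac{n(\ln\lambda+2)}{\lambda}\Bigr).
\]
Now $t+1\ge n/\lambda$ and $n!\le e\sqrt n\,(n/e)^n$ give
\[
|V|\le e\sqrt n\,(2\lambda)^n\exp\bigl(n(\ln\lambda+2)/\lambda\bigr),
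\]
as required.
\end{prf}

The ratio between the constants in Theorem \ref{th:tdi} and Theorem \ref{th:lower}(b) is $e\ln3<3$.

\subsection{Enumeration and extended formulations}
Theorem \ref{th:upper} bounds the number of all faces, and not only the number of vertices.
We can therefore afford to visit every face, however degenerate the polyhedron is.

\begin{corollary}\label{cor:enum}
Let a rational system $Ax\le b$ describe a box-TDI polyhedron $P\subseteq\R^n$ with at most $m$ facets, and let $\lambda$ be given by {\rm (\ref{eq:lambda})}.
The vertices of $P$ can be listed in polynomial space and in time $(226(1+\lambda))^n$ times a polynomial in the input size.
For $2n\le m\le3^n$, every algorithm needs at least $((1+\lambda)/8)^n$ steps on some bisubmodular polyhedron given by at most $m$ inequalities.
\end{corollary}
\begin{prf}
We use the backtracking of Fukuda, Liebling and Margot \cite{flm}.
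Go through the inequalities in order, and declare each one either tight or strict.
Abandon a branch as soon as no point of $P$ satisfies the declarations made so far; this test is a linear program.
Every surviving node has a complete branch below it, and the complete branches correspond bijectively to the faces of $P$.
Output a point whenever the tight rows of a complete branch have rank $n$.
Depth-first search takes polynomial space and polynomial time per face, so Theorem \ref{th:upper} gives the time bound.
The lower bound is the output size in Theorem \ref{th:lower}(a) with $j=n$.
\end{prf}

\begin{corollary}\label{cor:ext}
Suppose that a polytope with $M$ vertices is an affine image of a box-TDI polyhedron in $\R^d$ with $m$ facets.
Then
\[
\ln(e+m/d)\ge M^{1/d}/226-1 .
\]
In particular, for each fixed $c\ge1$, a box-TDI polyhedron in at most $cn$ variables that projects onto the permutohedron with $n!$ vertices has $\exp(\Omega(n^{1/c}))$ facets.
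\end{corollary}
\begin{prf}
The preimages of the $M$ vertices are distinct faces, so Theorem \ref{th:upper} gives the inequality.
For the second statement, note that $(n!)^{1/d}\ge(n/e)^{1/c}$ when $d\le cn$.
\end{prf}

\section{Concluding remarks}\label{sec:conclude}
For $2n\le m\le3^n$, the largest number of vertices of a bisubmodular or box-TDI polyhedron in $\R^n$ with at most $m$ facets is $(\Theta(\log(m/n)))^n$ (Theorems \ref{th:upper} and \ref{th:lower}).
Two examples show the limits of the upper bound.
\begin{itemize}
\item[-] It is not enough to assume that the edge directions are $\{0,\pm1\}$ vectors.
Let $Z_s$ be the zonotope generated by all nonzero vectors in $\{0,1\}^s$.
It has at most $2\binom{2^s-1}{s-1}\le2^{s^2}$ facets.
Its vertices correspond to the sign patterns of the subset sums of a generic vector in $\R^s$.
Once $i$ generic coordinates are fixed, the next one extends the pattern in $2^i+1$ ways, so there are at least $2^{s(s-1)/2}$ vertices.
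A product of $n/s$ copies of $Z_s$ thus has $\lambda=\mathcal{O}(s^2)$ and at least $2^{n(s-1)/2}$ vertices.
\item[-] For $q$-moderate polyhedra, $\sqrt q$ cannot be replaced by a smaller power of $q$.
Take a polygon whose outer normals are all the primitive integer vectors of length at most $\sqrt q$.
It has $\Theta(q)$ edges.
In a product of $n/2$ copies, a face of codimension $k$ has squared height at most $q^k$, so the product is $q$-moderate.
For large $q$ it has $\lambda=\mathcal{O}(\log q)$ and $(\Omega(\sqrt q))^n$ vertices.
\end{itemize}
Our bounds match only up to a factor $2^{\mathcal{O}(n)}$, and the exact constant in front of $\lambda$ remains open.
Corollary \ref{cor:enum} is a worst-case bound; it does not give a running time polynomial in the number of vertices of each individual polyhedron.

\appendix
\section{The proof of Lemma \ref{lem:lattice}}
Put $\Lambda=U\cap\Z^n$, and let
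\[
\Lambda^*=\{y\in U\mid\langle y,x\rangle\in\Z\ \text{ for all }x\in\Lambda\}
\]
be its dual lattice, which has determinant $1/h(U)$.
Clearly $\pi_U(\Z^n)\subseteq\Lambda^*$.
The group $\Z^n/\Lambda$ is torsion-free, so a basis of $\Lambda$ extends to a basis of $\Z^n$.
Hence every homomorphism from $\Lambda$ to $\Z$ is the inner product with some integer vector.
This shows that $\pi_U(\Z^n)=\Lambda^*$.

(a) The kernel of $\pi_U$ on $\Z^n$ is $U^\perp\cap\Z^n$.
Extend a basis of this kernel to a basis of $\Z^n$.
The added vectors project to a basis of $\Lambda^*$.
Computing the volume of the whole basis gives $1=h(U^\perp)\cdot\det\Lambda^*=h(U^\perp)/h(U)$.

(b) Extend a basis of $W\cap\Z^n$ by one vector $x$ to a basis of $\Lambda$.
Let $u\in U$ be the vector orthogonal to $W$ with $\langle u,x\rangle=1$.
Then $u\in\Lambda^*$.
The distance from $x$ to $W$ is $1/\|u\|$, so $h(U)=h(W)/\|u\|$.

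(c) Every $x\in U$ lies within distance $\sqrt n/2$ of some $z\in\Z^n$, and therefore within that distance of $\pi_U(z)\in\Lambda^*$.
So each Voronoi cell of $\Lambda^*$ in $U$ lies within distance $\sqrt n/2$ of its center.
The cells have disjoint interiors and volume $1/h(U)$.
Those whose centers have length at most $r$ lie in the ball of radius $\sigma=r+\sqrt n/2$ in $U$.
The volume of this ball is at most
\[
e^{g/2}\int_U\exp\Bigl(-\frac{g\|x\|^2}{2\sigma^2}\Bigr)dx=(2\pi e/g)^{g/2}\sigma^g .
\]
Dividing by the volume of a cell proves (c).
\pend

\end{document}
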